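\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sx}{\mathbb S}
\newcommand{\TT}{\mathsf T}
\newcommand{\KK}{\mathsf K}
\newcommand{\kk}{\mathsf k}
\newcommand{\St}{\mathcal T}
\newcommand{\Inv}{\mathcal E}
\allowdisplaybreaks

\begin{document}
\title[Exact tests for drift changes in diffusion processes]
{Exact tests for drift changes in continuously observed diffusion processes: the critical dimension is three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We test for a change in the drift of a nondegenerate $d$-dimensional diffusion observed continuously on $[0,T]$, without a model for its coefficients. A test is called exact if its rejection probability equals the nominal level whenever there is no change. For $d\le3$ we calibrate an arbitrary statistic by exchanging arcs between double points of the path. The resulting test is exact for every $T$ and every non-explosive equation with locally bounded drift and locally Lipschitz diffusion coefficient. For bounded, Lipschitz, uniformly elliptic diffusion coefficients and ergodic Lipschitz drifts with a finite stationary second moment, cusum tests calibrated in this way lose no asymptotic local power, and a modification is consistent against every single change between two such drifts. For the same diffusion coefficients and $d\ge4$, every exact test is almost surely constant.
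\end{abstract}

\maketitle

\section{Introduction}
Let $\{X_t\}_{t\ge0}$ be a diffusion process in $\RR^d$ given by
\begin{align}\label{sde}
\dd X_t=b(X_t)\dd t+a(X_t)\dd W_t,\qquad X_0=x_0,
\end{align}
where $W$ is a standard Wiener process in $\RR^d$. The path is observed on $[0,T]$, and we ask whether the drift $b$ has stayed the same throughout.

The usual answer is a cusum test calibrated by a Brownian bridge. Such tests were given by Lee et al.\ (2006), Negri and Nishiyama (2012) and Tsukuda (2017) for continuous records, and by Negri and Nishiyama (2017) for discrete ones. Tonaki et al.\ (2020) treated multidimensional processes, testing first the diffusion parameter and then the drift parameter. Tonaki and Uchida (2021) allowed both to change. In these papers the level is guaranteed as $T\to\infty$, for an ergodic process from a given parametric family. A rejection may therefore be caused by a wrong model or by slow mixing. A particle that moves from one potential well to another looks as if its parameters had changed, although they have not. One would like a test whose level is correct for every time-homogeneous diffusion and every $T$, and which is as powerful as the cusum test when the model is right.

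For independent data, permutation tests achieve this (Hoeffding, 1952); see Hore and Ramdas (2026) for recent distribution-free change point inference. For finite Markov chains one conditions on the transition counts (Denny and Wright, 1978; Besag and Mondal, 2013). These are preserved when two blocks with the same first and last states are exchanged (Diaconis and Freedman, 1980; Kandel et al., 1996). Saha and Ramdas (2026) give a sequential procedure for two-state chains. For scalar Brownian motion, the corresponding conditioning on local time was studied by Aldous (1998) and Warren and Yor (1998). These constructions for Markov processes rely on repeated visits to a state, whereas a nondegenerate diffusion in dimension $d\ge2$ never returns to a prescribed point.

A Brownian path does, however, cross itself if and only if $d\le3$ (Dvoretzky et al., 1950). We show that this decides the problem. Under the conditions stated in Section 2, the results are as follows.
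\begin{enumerate}
\item For $d\le3$, exchanging arcs between double points turns any statistic into an exactly uniform $p$-value. The procedure uses neither $a$ nor $b$, and it needs no ergodicity (Theorem \ref{th1}).
\item For each $T$ and each change of a Lipschitz drift, an exact test with power above its level exists if and only if $d\le3$ (Theorem \ref{th2}).
\item For $d\le3$ and ergodic processes, exactness costs no asymptotic local power. In particular, the drift tests of Tonaki et al.\ (2020) are asymptotically equivalent to exact tests (Theorem \ref{th3} and Corollary \ref{cor4}).
\item These exact tests can be made consistent against every change between two ergodic drifts, with no separation condition such as [B4] or [B5] of that paper (Theorem \ref{th5}).
\end{enumerate}
Items (2)--(4) assume a bounded, Lipschitz and uniformly elliptic diffusion coefficient. The calibration uses the continuous record, and Corollary \ref{cor6} gives the form that (2) takes for increasingly fine discrete observations.

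The intersection local time used below is classical; see Rosen (1987). The description of a path at a typical double point by bridges goes back to Le Gall (1987), and rewiring at crossings is used for loop soups by Werner (2016). To our knowledge, the test, the invariance principle behind (3) and the dichotomy (2) are new.

Section 2 defines the test and states the results. Section 3 gives two examples, and Section 4 contains the proofs.

\section{Main results}
Put $A=aa^\TT$. We write $X[s,t]$ for the arc $(X_{s+u})_{0\le u\le t-s}$, and $P_b$, $\EE_b$ for the law of \eqref{sde} and its expectation. We use the following conditions.
\begin{enumerate}
\renewcommand{\labelenumi}{\textbf{[A\arabic{enumi}]}}
\item $a$ is locally Lipschitz, $A(x)$ is positive definite for all $x$, $b$ is Borel and locally bounded, and the weak solution of \eqref{sde} does not explode.
\item $a$ is bounded and Lipschitz, and $A\ge\lambda I_d$ for some $\lambda>0$.
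\item $b$ is Lipschitz, and \eqref{sde} has an invariant probability $\mu_b$ with a finite second moment.
\end{enumerate}
The testing problem is
\begin{align*}
\begin{cases}
H_0:\ X\text{ solves \eqref{sde} on }[0,T]\text{ for some }(a,b)\text{ satisfying \textbf{[A1]}},\\
H_1:\ \text{the drift is }b_1\text{ on }[0,t^*T]\text{ and }b_2\text{ afterwards},
\end{cases}
\end{align*}
where $0<t^*<1$, the drifts $b_1\ne b_2$ are Lipschitz, and $a$ does not change. Fix $0<\epsilon<1$. A test is a Borel function $\phi$ of $X[0,T]$ with values in $[0,1]$. It is \emph{exact} if $\EE\phi=\epsilon$ under every law in $H_0$.

\subsection{The exchange test}
Let $\delta$ be a continuous probability density supported in the unit ball, and set $\delta_k(x)=2^{kd}\delta(2^kx)$. Let $\Lambda$ be the vague limit of the measures
\[
\Lambda_k(\dd s,\dd t)=\delta_k(X_t-X_s)\,\dd s\,\dd t,\qquad 0<s<t<T,
\]
with $\Lambda=0$ if there is no limit. It is carried by $\{(s,t):X_s=X_t\}$. Set
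\[
\Sx_T=\{\tau=(s_1,s_2,t_1,t_2):0<s_1<s_2<t_1<t_2<T\},\qquad
\Lambda^{(2)}(\dd\tau)=\Lambda(\dd s_1,\dd t_1)\Lambda(\dd s_2,\dd t_2).
\]
For a function $z$ on $[0,T]$, let $\Theta_\tau z$ start at $z(0)$ and run through the increments of $z$ on
\[
[0,s_1],\quad[t_1,t_2],\quad[s_2,t_1],\quad[s_1,s_2],\quad[t_2,T]
\]
in this order. For $\Lambda^{(2)}$-almost every $\tau$, the arcs $X[s_1,s_2]$ and $X[t_1,t_2]$ have the same initial point and the same final point. Then $\Theta_\tau X$ is the path $X$ with these two arcs exchanged.

Let $w(\tau)=\min(s_2-s_1,\,t_1-s_2,\,t_2-t_1)^d$ and $N(X)=\int_{\Sx_T}w\,\dd\Lambda^{(2)}$. The Markov kernel $\KK$ on paths moves from $X$ to $\Theta_\tau X$ with probability
\begin{align}\label{move}
\frac{w(\tau)}{1+N(X)+N(\Theta_\tau X)}\,\Lambda^{(2)}(\dd\tau),\qquad\tau\in\Sx_T,
\end{align}
and otherwise stays at $X$. For a statistic $\St$ with values in $[-\infty,\infty]$, let $\Gamma$ be the weak limit, as $k\to\infty$, of the distribution of $\St$ under $k^{-1}\sum_{j<k}\KK^j(X,\cdot)$. With an independent uniform variable $U$, define
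\[
p(\St)=\Gamma\big((\St(X),\infty]\big)+U\,\Gamma\big(\{\St(X)\}\big).
\]

\begin{thm}\label{th1}
Let $d\le3$ and $T>0$, and suppose that \textbf{[A1]} holds. Then for every statistic $\St$, the limit $\Gamma$ exists almost surely and $p(\St)$ is uniformly distributed on $[0,1]$. Hence the test that rejects when $p(\St)\le\epsilon$ is exact.
\end{thm}

\begin{rmk}
The proof shows that $\KK$ is reversible under every law in $H_0$. The method of Besag and Clifford (1989) therefore gives exact tests from finitely many steps of $\KK$. Our results on power concern the limit $\Gamma$. We do not bound the number of steps needed to approximate it.
\end{rmk}

\subsection{The critical dimension}
For a given $a$, let $\mathcal B$ be the set of drifts for which \textbf{[A1]} holds.

\begin{thm}\label{th2}
Suppose that \textbf{[A2]} holds, and let $T>0$.
\begin{enumerate}
\item[(i)] If $d\le3$, then for each alternative in $H_1$ there is an exact test whose power exceeds $\epsilon$.
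\item[(ii)] Let $d\ge4$ and $b_*\in\mathcal B$. Suppose that for each $v\in C_c^\infty(\RR^d;\RR^d)$, a test $\phi$ satisfies $\EE_{b_*+\eta v}\phi=\epsilon$ for all sufficiently small $|\eta|$. Then $\phi=\epsilon$ almost surely, under every $P_b$ with $b\in\mathcal B$ and under every alternative in $H_1$. In particular, this holds for every exact test.
\end{enumerate}
\end{thm}

\begin{rmk}
By (ii), it does not help in dimension $d\ge4$ to restrict $H_0$ to small smooth perturbations of one Ornstein--Uhlenbeck process. Part (ii) also excludes nontrivial unbiased tests, because each $P_b$ with Lipschitz $b$ is a total variation limit of alternatives. It does not exclude conservative tests, which are only required to satisfy $\EE\phi\le\epsilon$ under $H_0$. Whether these can have power when $d\ge4$ is not settled here.
\end{rmk}

\subsection{The powers of tests}
By an \emph{additive functional} we mean a process
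\begin{align}\label{af}
H_t=\int_0^tf(X_s)\dd X_s+\int_0^tg(X_s)\dd s,
\end{align}
where $f:\RR^d\to\RR^q\otimes\RR^d$ is locally Lipschitz and $g:\RR^d\to\RR^q$ is continuous. Set $Z_T(u)=T^{-1/2}H_{uT}$ for $0\le u\le1$. For a function $z$ on $[0,1]$, write $z^0(u)=z(u)-uz(1)$.

\begin{thm}\label{th3}
Let $d\le3$, and suppose that \textbf{[A2]} and \textbf{[A3]} hold. Assume that under $P_b$, as $T\to\infty$, $Z_T$ converges weakly to a centred Brownian motion $B$, and that
\[
\St_T=\Phi(Z_T^0)+o_p(1).
\]
Here $\Phi$ is continuous on $C([0,1];\RR^q)$, and $\Phi(B^0)$ is assumed to have a continuous distribution function $F$. Then
\[
p(\St_T)-\big(1-F(\St_T)\big)\longrightarrow0
\]
in probability, under $P_b$ and under every sequence of laws contiguous to $P_b$.
\end{thm}

Let $T_{1,n}^\beta$ and $T_{2,n}^\beta$ be the drift statistics of Tonaki et al.\ (2020), computed from $n$ observations with step $h_n$, and put $T=nh_n$.

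\begin{cor}\label{cor4}
Let $d\le3$ and $j\in\{1,2\}$. Assume \textbf{[A2]} and the hypotheses of Theorem $j+1$ of Tonaki et al.\ (2020). Then their level $\epsilon$ test based on $T_{j,n}^\beta$ and the exact test $\{p(T_{j,n}^\beta)\le\epsilon\}$ agree with probability tending to one, under the null law and under all contiguous alternatives.
\end{cor}

For fixed alternatives we modify the statistic on a rare event. The proof of the next theorem constructs sets of paths $D_T$ that depend on neither $a$ nor $b$. For a real statistic $\St_T$, let $\St_T^*=\infty$ on $D_T$ and $\St_T^*=\St_T$ elsewhere. The $p$-value $p(\St_T^*)$ is exact by Theorem \ref{th1}.

\begin{thm}\label{th5}
Let $d\le3$, and suppose that \textbf{[A2]} holds. For arbitrary real statistics $\St_T$, as $T\to\infty$,
\begin{enumerate}
\item[(i)] $\sup_{b\in\mathcal B}\EE_b|p(\St_T^*)-p(\St_T)|\to0$;
\item[(ii)] $p(\St_T^*)\to0$ in probability under $H_1$, whenever $b_1$ and $b_2$ satisfy \textbf{[A3]}.
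\end{enumerate}
\end{thm}

Thus one test is exact, has the local power of the cusum test, and is consistent against all these changes.

\subsection{Discrete observations}
Fix $T$, suppose that $a$ is known, and consider tests $\phi_n$ based on $\{X_{iT/n}\}_{i=0}^n$. Call the sequence \emph{asymptotically exact} if $\EE_b\phi_n\to\epsilon$ for each $b\in\mathcal B$.

\begin{cor}\label{cor6}
Suppose that \textbf{[A2]} holds. If $d\le3$, then for every exact test $\phi$ there is an asymptotically exact sequence whose power converges to that of $\phi$ at every alternative in $H_1$. If $d\ge4$, the power of every asymptotically exact sequence converges to $\epsilon$ at every such alternative.
\end{cor}

\section{Examples}
Let $d\le3$. We first consider the Ornstein--Uhlenbeck process
\[
\dd X_t=-\beta(X_t-\gamma)\dd t+\alpha\,\dd W_t,\qquad\alpha,\beta>0,\quad\gamma\in\RR^d.
\]
The information matrix for $(\beta,\gamma)$ is $\mathcal I=\mathrm{diag}(d/(2\beta),\,\beta^2\alpha^{-2}I_d)$. Suppose that $(\beta,\gamma)$ changes by $v/\sqrt T$ at time $t^*T$. If $Z_T$ is the standardized score process, the log-likelihood ratio is
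\[
v^\TT\mathcal I^{1/2}\big(Z_T(1)-Z_T(t^*)\big)-\tfrac12(1-t^*)v^\TT\mathcal Iv+o_p(1).
\]
By Corollary \ref{cor4} and Le Cam's third lemma, the exact test based on $T_{2,n}^\beta$ has limiting power
\[
P\Big(\sup_{0\le u\le1}\big\|B^0(u)-(u\wedge t^*-ut^*)\mathcal I^{1/2}v\big\|>c_\epsilon\Big).
\]
Here $B^0$ is a standard Brownian bridge in $\RR^{d+1}$, and $c_\epsilon$ is the upper $\epsilon$ point of $\sup\|B^0\|$. This is the power of the parametric test. The level of the exact test remains $\epsilon$ when $T$ is small, when $\beta\le0$, and when the true coefficients are nonlinear.

Next let $a=I_d$ and $b=-\nabla V$, where $V$ is smooth, has several wells, and equals $|x|^2/2$ outside a compact set. For a bounded, continuous, nonconstant $g$, take
\[
\St_T=T^{-1/2}\sup_{0\le u\le1}\Big|\int_0^{uT}g(X_t)\dd t-u\int_0^Tg(X_t)\dd t\Big|.
\]
By the functional central limit theorem of Bhattacharya (1982), $\St_T$ converges in law to $\sigma$ times the supremum of the modulus of a standard Brownian bridge. The constant $\sigma>0$ depends on the barriers between the wells. The $p$-value $p(\St_T)$ needs no estimate of $\sigma$ and is exact however high the barriers are. By Theorem \ref{th3}, it is asymptotically the $p$-value that one would use if $\sigma$ were known.

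\section{Proofs}
Except at the end of the proof of Theorem \ref{th1}, we assume \textbf{[A2]}. Paths are defined on $[0,\infty)$, and $C$ denotes a constant that may change from line to line. By Girsanov's theorem, each $P_b$ with $b\in\mathcal B$ is equivalent on $[0,T]$ to the driftless law $P_0$, with density
\[
L_T(b)=\exp\Big(\int_0^Tb^\TT A^{-1}(X_t)\dd X_t-\frac12\int_0^Tb^\TT A^{-1}b(X_t)\dd t\Big).
\]
For an alternative in $H_1$, put $R_t=\log L_t(b_1)-\log L_t(b_2)$. This is an additive functional, and the alternative has density $\exp(R_{t^*T})$ with respect to $P_{b_2}$.

\begin{lem}\label{lem1}
Let $b$ be Lipschitz.
\begin{enumerate}
\item[(i)] There is a positive transition density $p_t(x,y)$, continuous in $(x,y)$. It satisfies $p_t(x,y)\le C(t\wedge1)^{-d/2}$ for all $t>0$, and $\int p_t(x,y)\dd x\le C$ for $t\le1$.
\item[(ii)] If $b=0$, then for each $T$ there are $C$ and $\vartheta\in(0,1]$ such that, for $t\le T$,
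\[
p_t(x,y)\ge C^{-1}t^{-d/2}e^{-C|x-y|^2/t},\qquad
|p_t(x,y)-p_t(x',y')|\le Ct^{-(d+\vartheta)/2}(|x-x'|+|y-y'|)^\vartheta.
\]
\item[(iii)] Under \textbf{[A3]}, $r_t(x):=\|p_t(x,y)\dd y-\mu_b\|_{TV}\to0$ as $t\to\infty$, for every $x$.
\end{enumerate}
\end{lem}

These facts are known. Part (i) follows from the Chapman--Kolmogorov equation and Theorem 1.2 of Menozzi et al.\ (2021), which gives two-sided Gaussian bounds centred at a bi-Lipschitz flow. Part (ii) is contained in Aronson (1968), since the generator can be written in divergence form with bounded coefficients. Part (iii) is Doob's theorem; see Kulik and Scheutzow (2015).

The next lemma uses the regularization of Russo and Vallois (1993).

\begin{lem}\label{lem2}
For each additive functional $H$ there is a Borel function $\bar H$ of finite arcs such that, for every $x_0$ and $b\in\mathcal B$, almost surely
\[
H_t-H_s=\bar H(X[s,t])\qquad\text{for all }s<t.
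\]
\end{lem}

\begin{proof}
Only the stochastic integral in \eqref{af} needs attention. For an arc $e$ of duration $\zeta$, set
\[
I_k(e)=2^k\int_0^\zeta f(e_u)\big(e_{(u+2^{-k})\wedge\zeta}-e_u\big)\dd u.
\]
Let $\bar H(e)=\lim_kI_k(e)$ if the limit exists, and $0$ otherwise. By equivalence and localization we may take $b=0$ and $f$ bounded and Lipschitz. The stochastic Fubini theorem gives
\[
I_k(X[0,t])=\int_0^tf_k(u)\dd X_u,\qquad f_k(u)=2^k\int_{(u-2^{-k})^+}^uf(X_s)\dd s.
\]
We have $\EE_0\int_0^T\|f_k(u)-f(X_u)\|^2\dd u\le C2^{-k}$. By Doob's inequality and the Borel--Cantelli lemma, $I_k(X[0,t])$ converges almost surely to the It\^o integral, uniformly in $t\le T$. Finally, $I_k(X[s,t])$ differs from $I_k(X[0,t])-I_k(X[0,s])$ by at most a constant times the modulus of continuity of $X$ at $2^{-k}$.
\end{proof}

\begin{lem}\label{lem3}
Let $d\le3$ and let $b$ be Lipschitz.
\begin{enumerate}
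\item[(i)] Almost surely $\Lambda_k\to\Lambda$ vaguely on $\{0<s<t\}$. For each continuous $g$ with compact support in this set, $\Lambda_k(g)\to\Lambda(g)$ in $L^2(P_b)$.
\item[(ii)] Under \textbf{[A3]}, there is $c>0$ such that for every $v\in C_c(\Sx_1)$, as $T\to\infty$,
\[
T^{-4}\int v(\tau/T)\Lambda^{(2)}(\dd\tau)\longrightarrow c^2\int v(\tau)\dd\tau\qquad\text{in }L^1(P_b).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) By a partition of unity, we may assume that $g$ is supported in $I\times J$, where $I$ and $J$ are compact intervals with $\max I<\min J$. Take $s,s'\in I$ and $t<t'$ in $J$. Put $\sigma=s\vee s'$, $u=|s-s'|$ and $u'=t'-t$. By the Markov property,
\begin{gather*}
\EE_b[\delta_k(X_t-X_s)\delta_l(X_{t'}-X_{s'})]=\iint\delta_k(y)\delta_l(y')\kappa(y,y')\,\dd y\,\dd y',\\
\kappa(y,y')=\EE_b\big[p_{t-\sigma}(X_\sigma,X_s+y)\,p_{u'}(X_s+y,X_{s'}+y')\big].
\end{gather*}
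We claim that
\begin{align}\label{kappa}
\kappa(y,y')\le C\big(1\wedge(u\vee u')\big)^{-d/2},
\end{align}
where $C$ depends on $I$ and $J$ only through a lower bound for their distance. The first density in $\kappa$ is bounded. If $u'\ge u\wedge1$, bound the second by its supremum. Otherwise condition on the earlier of $X_s$ and $X_{s'}$. The later one then has density at most $C(u\wedge1)^{-d/2}$, and the integral of $p_{u'}$ in either argument is at most $C$. This proves \eqref{kappa}.

Since $d\le3$, the right side of \eqref{kappa} is locally integrable in $(u,u')$. The function $\kappa$ is continuous. Dominated convergence therefore gives
\begin{align}\label{second}
\lim_{k,l\to\infty}\EE_b[\Lambda_k(g)\Lambda_l(g)]=2\int_{t<t'}g(s,t)g(s',t')\kappa(0,0)\,\dd s\,\dd t\,\dd s'\dd t'.
\end{align}
Hence $\Lambda_k(g)$ converges in $L^2(P_b)$.

For almost sure convergence we may take $b=0$. If $|y|,|y'|\le2^{-k}$ and $u'\ge\eta$, where $\eta\le1$, Lemma \ref{lem1}(ii) gives $|\kappa(y,y')-\kappa(0,0)|\le C2^{-k\vartheta}\eta^{-2}$. By \eqref{kappa}, the times with $u'<\eta$ contribute at most $C\sqrt\eta$. Thus
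\[
\EE_0|\Lambda_k(g)-\Lambda_{k+1}(g)|^2\le C(2^{-k\vartheta}\eta^{-2}+\sqrt\eta).
\]
With $\eta=2^{-k\vartheta/3}$ this decays geometrically, so $\Lambda_k(g)$ converges almost surely. A countable dense family of functions $g$ gives vague convergence.

(ii) The measure $\mu_b$ has the bounded density $\mu(y)=\int p_1(x,y)\mu_b(\dd x)$, and
\[
\sup_y|p_t(x,y)-\mu(y)|\le Cr_{t-1}(x).
\]
By Lemma \ref{lem1}(iii), $\EE_br_t(X_s)\to0$ as $s,t\to\infty$. Put $c=\int\mu(y)^2\dd y$. When all the times and all their mutual distances tend to infinity, it follows that
\[
\EE_bp_{t-s}(X_s,X_s)\to c,\qquad\kappa(0,0)=\EE_b[\mu(X_s)\mu(X_{s'})]+o(1)\to c^2.
\]
Let $g$ be as in (i), and set $g_T=T^{-2}g(\cdot/T)$. The first limit gives $\EE_b\Lambda(g_T)\to c\int g$. In \eqref{second} for $g_T$, the region $u\vee u'\le1$ contributes $O(T^{-2})$, and $\kappa$ is bounded elsewhere. The second limit thus gives $\EE_b\Lambda(g_T)^2\to(c\int g)^2$. Therefore $\Lambda(g_T)\to c\int g$ in $L^2$.

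By the Cauchy--Schwarz inequality, the assertion holds for sums of products $g_1(s_1,t_1)g_2(s_2,t_2)$. Such sums approximate $v$ uniformly, with supports in a fixed compact set, and (ii) follows.
\end{proof}

Define a $\sigma$-finite measure and a map by
\[
Q_b(\dd X,\dd\tau)=P_b(\dd X)\Lambda^{(2)}(\dd\tau),\qquad\tau'=(s_1,\ s_1+t_2-t_1,\ s_1+t_2-s_2,\ t_2),\qquad\tau\in\Sx_\infty.
\]
The map $\tau\mapsto\tau'$ preserves Lebesgue measure and $w$, and $(X,\tau)\mapsto(\Theta_\tau X,\tau')$ is an involution.

\begin{lem}\label{lem4}
Let $d\le3$.
\begin{enumerate}
\item[(i)] We have $Q_0(\dd X,\dd\tau)=Q^\tau(\dd X)\dd\tau$, where $Q^\tau$ is the following finite measure. The points $x=X_{s_1}=X_{t_1}$ and $y=X_{s_2}=X_{t_2}$ have density
\[
p_{s_1}(x_0,x)\,p_{s_2-s_1}(x,y)\,p_{t_1-s_2}(y,x)\,p_{t_2-t_1}(x,y).
\]
Given these points, the path consists of four independent bridges of the driftless diffusion, followed by an independent driftless diffusion from $y$.
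\item[(ii)] For every $b\in\mathcal B$, the measure $Q_b$ is invariant under $(X,\tau)\mapsto(\Theta_\tau X,\tau')$. Moreover, every additive functional satisfies $H(\Theta_\tau X)=\Theta_\tau H(X)$, $Q_b$-almost everywhere.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $G$ be a product of bounded continuous functions of $X$ at finitely many times. If no coordinate of $\tau$ is one of these times, then $\EE_0[G\,\delta_k(X_{t_1}-X_{s_1})\delta_k(X_{t_2}-X_{s_2})]$ equals
\[
\int\delta_k(z)\delta_k(z')\,q_1(x_0,x)q_2(x,y)q_3(y,x+z)q_4(x+z,y+z')q_5(y+z')\,\dd x\,\dd y\,\dd z\,\dd z'.
\]
Here $q_1,\dots,q_4$ are the transition densities over the first four intervals, weighted by the factors of $G$ that fall in them. The function $q_5$ is the conditional expectation of the remaining factors. The product $q_1q_2$ is integrable, and $q_3,q_4,q_5$ are bounded and continuous. The expression therefore tends to $Q^\tau(G)$, and it is bounded for $\tau$ in compact sets.

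Now integrate against a product $g_1(s_1,t_1)g_2(s_2,t_2)$ in $C_c(\Sx_\infty)$. By Lemma \ref{lem3}(i), the integral tends to $\EE_0[G\Lambda(g_1)\Lambda(g_2)]$. These test functions determine the measure, which proves (i).

(ii) Exchanging the two bridges from $x$ to $y$ maps $Q^\tau$ to $Q^{\tau'}$. Hence $Q_0$ is invariant. It follows that if a property holds $P_0$-almost surely, then $Q_0$-almost everywhere it holds for both $X$ and $\Theta_\tau X$. Applying this to Lemma \ref{lem2} gives $H(\Theta_\tau X)=\Theta_\tau H(X)$. In particular,
\begin{align}\label{Linv}
L_T(b)(\Theta_\tau X)=L_T(b)(X)\qquad Q_0\text{-a.e. on }\{\tau\in\Sx_T\}
\end{align}
for $b\in C_c^\infty$. Any $b\in\mathcal B$ is an almost everywhere limit of locally uniformly bounded drifts $b^{(j)}\in C_c^\infty$. Since $X_t$ has a density, $L_T(b^{(j)})\to L_T(b)$ in probability, and almost surely along a subsequence. So \eqref{Linv} holds for all $b\in\mathcal B$. The claims follow because $Q_b=L_T(b)Q_0$ up to time $T$, for every $T$.
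\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
By Lemma \ref{lem1}(i), $w(\tau)$ times the mass of $Q^\tau$ is bounded on $\Sx_T$. Thus $\EE_0N<\infty$, and $N$ is finite almost surely under each $P_b$.

Let $\rho(X,\tau)$ be the fraction in \eqref{move}. It is positive $Q_b$-almost everywhere and invariant under the involution. By Lemma \ref{lem4}(ii), the measure $P_b(\dd X)\KK(X,\dd X')$ is symmetric, that is, $\KK$ is reversible. Let $\Inv_T$ be the $\sigma$-field of events $E$ with $\KK1_E=1_E$ almost surely. The ergodic theorem for Markov operators gives
\[
k^{-1}\sum_{j<k}\KK^jG\longrightarrow\EE_b[G\,|\,\Inv_T]\qquad\text{almost surely}
\]
for bounded $G$. Apply this to a countable dense set of continuous functions of $\St$. We find that $\Gamma$ exists and is the conditional law of $\St$ given $\Inv_T$. Hence $p(\St)$ is uniform given $\Inv_T$.

For later use, note that $\EE_b[Y(Y-\KK Y)]=\frac12\int_{\tau\in\Sx_T}\rho\,(Y(\Theta_\tau X)-Y(X))^2\dd Q_b$ for bounded $Y$. So every $\Inv_T$-measurable $Y$ satisfies
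\begin{align}\label{inv}
Y(\Theta_\tau X)=Y(X)\qquad Q_b\text{-a.e. on }\{\tau\in\Sx_T\}.
\end{align}

Now assume only \textbf{[A1]}. An exchange does not alter the range of the path, so $\KK$ preserves the event $\{\sup_{t\le T}|X_t|<r\}$. On this event the law coincides with that of an equation with bounded drift that satisfies \textbf{[A2]}. Letting $r\to\infty$ shows that $\KK$ is again reversible, and the ergodic theorem applies as before.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
(i) Put $t_*=t^*T$, and let $\phi$ be the exchange test based on $R_{t_*}$, averaged over $U$. Then $\EE_{b_2}[\phi\,|\,\Inv_T]=\epsilon$. There is an integrable, $\Inv_T$-measurable conditional quantile $\xi$ such that $\phi=1$ when $e^{R_{t_*}}>\xi$ and $\phi=0$ when $e^{R_{t_*}}<\xi$. The power minus $\epsilon$ equals
\[
\EE_{b_2}\big[(\phi-\epsilon)(e^{R_{t_*}}-\xi)\big]\ge\min(\epsilon,1-\epsilon)\,\EE_{b_2}|e^{R_{t_*}}-\xi|.
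\]
It is therefore enough to show that $R_{t_*}$ is not $\Inv_T$-measurable.

Suppose that it is. Write $\Delta=(t_2-t_1)-(s_2-s_1)$, and consider the nonempty open set of $\tau\in\Sx_T$ with $s_2<t_*-\Delta<t_*<t_1$. Up to time $t_*$, the path $\Theta_\tau X$ consists of $X[0,s_1]$, $X[t_1,t_2]$ and $X[s_2,t_*-\Delta]$. By \eqref{inv} and Lemma \ref{lem4}, for almost every such $\tau$,
\[
\bar R(X[t_1,t_2])-\bar R(X[s_1,s_2])-\bar R(X[t_*-\Delta,t_*])=0\qquad Q^\tau\text{-a.e.}
\]
Given $(x,y)$, the three terms are functions of three independent bridges. Each is thus almost surely constant.

The last arc lies in the interior of its bridge. Since the transition density is positive, its law is equivalent to that of the driftless diffusion run for time $\Delta$ from a Gaussian initial point. Hence $R_\Delta$ is almost surely constant for almost every starting point. The constant is zero, because $e^{R_\Delta}$ is a likelihood ratio. So $P_{b_1}=P_{b_2}$ on $[0,\Delta]$ from almost every starting point. This forces $b_1=b_2$, a contradiction.

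(ii) We proceed in four steps.

\textit{Step 1: $\EE_b\phi=\epsilon$ for all $b\in\mathcal B$.}
For $v\in C_c^\infty$ we have $\EE_{b_*+\eta v}\phi=\EE_{b_*}[\phi\exp(\eta M_T-\eta^2\langle M\rangle_T/2)]$, where $M$ is a martingale with bounded $\langle M\rangle_T$. This is an entire function of $\eta$. It therefore equals $\epsilon$ at $\eta=1$.

Given $b\in\mathcal B$ and a ball, choose $v_j\in C_c^\infty$ converging to $b-b_*$ boundedly and almost everywhere on the ball. By Girsanov's theorem and Pinsker's inequality, $P_{b_*+v_j}\to P_b$ in total variation for the path stopped at time $T$ or on leaving the ball. Thus $|\EE_b\phi-\epsilon|$ is at most the $P_b$-probability of leaving the ball by time $T$. This tends to zero as the ball grows.

\textit{Step 2: conditioning on the occupation measure.}
Let $b_0$ be a nonzero constant drift. Under $P_{b_0}$ we have $|X_t|\to\infty$, so $\ell(V)=\int_0^\infty V(X_t)\dd t$ defines a locally finite measure $\ell$. For $0\le V\in C_c^\infty$, let $h(x)>0$ be the expectation of $e^{-\ell(V)}$ for this diffusion started at $x$.

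The function $h$ is continuous, since it is within $t\|V\|_\infty$ of the continuous function $\int p_t(\cdot,y)h(y)\dd y$. By the strong Markov property and the classical solvability of the Dirichlet problem on balls (Gilbarg and Trudinger, 2001, Theorem 6.13), $h$ is a $C^2$ solution of
\[
\tfrac12\mathrm{tr}(A\nabla^2h)+b_0\cdot\nabla h=Vh.
\]
The probability measure $h(x_0)^{-1}e^{-\ell(V)}P_{b_0}$ has density process $h(x_0)^{-1}h(X_t)\exp(-\int_0^tV(X_s)\dd s)$. By It\^o's formula and Girsanov's theorem, it is the law of \eqref{sde} with drift $b_0+A\nabla\log h\in\mathcal B$. Step 1 now gives
\[
\EE_{b_0}\big[(\phi-\epsilon)e^{-\ell(V)}\big]=0.
\]
The variables $e^{-\ell(V)}$ are closed under products and generate $\sigma(\ell)$. By the monotone class theorem, $\EE_{b_0}[\phi\,|\,\ell]=\epsilon$.

\textit{Step 3: the path has no double points.}
We follow the classical argument for Brownian motion, and we may work under $P_0$. Fix rationals $0<r<r'<r''$, and let $K$ be the range of $X[0,r]$. The squared diameter of $X[s,t]$ has mean at most $C(t-s)$. By Fatou's lemma, $K$ has finite two-dimensional Hausdorff measure. Since $d-2\ge2$, no nonzero measure on $K$ has finite energy for the kernel $|x-y|^{2-d}$ (Mattila, 1995, Theorem 8.7).

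Condition on $X[0,r]$. Let $\nu$ be the distribution of the first point of $K$ visited during $[r',r'']$, restricted to the event that there is one. The expected occupation density during $[r',r''+1]$ is bounded. The strong Markov property therefore gives
\[
\int\nu(\dd x)\int_0^1p_t(x,y)\dd t\le C
\]
for almost all $y$, and hence for all $y$ by lower semicontinuity. By Lemma \ref{lem1}(ii), the inner integral is at least $C^{-1}|x-y|^{2-d}$ for $x,y\in K$. So $\nu$ has finite energy, and $\nu=0$. As $r,r',r''$ are arbitrary, the path is almost surely injective.

\textit{Step 4: $\ell$ determines the path.}
An injective continuous path that tends to infinity is a homeomorphism from $[0,\infty)$ onto the support of its occupation measure. If two such paths $\omega$ and $\omega'$ have the same occupation measure, then $\omega'=\omega\circ\chi$ for an increasing homeomorphism $\chi$ of $[0,\infty)$. The measure of the set $\omega'([0,t])$ is both $t$ and $\chi(t)$. Hence $\omega=\omega'$.

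By the Lusin--Souslin theorem, $X$ is $P_{b_0}$-almost surely a Borel function of $\ell$. Step 2 yields $\phi=\epsilon$ almost surely under $P_{b_0}$. All the laws in the statement are equivalent to $P_{b_0}$ on $[0,T]$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
We shall prove that, for each bounded Lipschitz $G$ on $C([0,1];\RR^q)$,
\begin{align}\label{cip}
\EE_b[G(Z_T^0)\,|\,\Inv_T]\longrightarrow\EE G(B^0)\qquad\text{in }L^1(P_b).
\end{align}
Given \eqref{cip}, the conditional law $\Gamma$ of $\St_T$ converges weakly in probability to the law of $\Phi(B^0)$. Since $F$ is continuous, the distribution functions converge uniformly. This is the assertion under $P_b$, and it extends to contiguous laws by definition.

Let $Y_T$ be $\Inv_T$-measurable with $|Y_T|\le1$. Pass to a subsequence along which $(Y_T,Z_T)$ converges weakly to some $(Y,B)$. It suffices to show that
\begin{align}\label{indep}
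\EE[YG(B^0)]=\EE Y\,\EE G(B^0),
\end{align}
because we may take $Y_T$ to be the sign of the difference of the two sides of \eqref{cip}.

\textit{Invariance of the limit.}
Let $G_1$ be bounded and Lipschitz, and let $\tau_0\in\Sx_1$. Let $v\in C_c(\Sx_1)$ be a probability density supported within distance $\eta$ of $\tau_0$. By Lemma \ref{lem4}(ii) and \eqref{inv},
\[
\EE_b\Big[Y_T\int v(\tau/T)\,G_1(\Theta_{\tau/T}Z_T)\,\Lambda^{(2)}(\dd\tau)\Big]
=\EE_b\Big[Y_T\,G_1(Z_T)\int v(\tau'/T)\,\Lambda^{(2)}(\dd\tau)\Big].
\]
Divide by $c^2T^4$. By Lemma \ref{lem3}(ii), the right side tends to $\EE[YG_1(B)]$. Let $\mathrm{osc}(z,\eta)$ denote the modulus of continuity of $z$. On the support of $v(\cdot/T)$,
\[
|G_1(\Theta_{\tau/T}Z_T)-G_1(\Theta_{\tau_0}Z_T)|\le C\big(1\wedge\mathrm{osc}(Z_T,C\eta)\big).
\]
Applying Lemma \ref{lem3}(ii) to the left side, we obtain
\[
\big|\EE[YG_1(\Theta_{\tau_0}B)]-\EE[YG_1(B)]\big|\le C\,\EE[1\wedge\mathrm{osc}(B,C\eta)].
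\]
Let $\eta\to0$. The signed measure $\EE[Y;B\in\cdot\,]$ is thus invariant under every $\Theta_{\tau_0}$. By continuity this extends to $\tau_0$ in the closure of $\Sx_1$. Hence the measure is invariant under every permutation $\pi$ of the increments of $B$ over $m$ intervals of equal length. Consequently
\[
\EE[YG(B^0)]=\EE[Y\bar G_m],\qquad\bar G_m=\frac1{m!}\sum_\pi G\big((\pi B)^0\big).
\]

\textit{Averaging over permutations.}
We use the device of Hoeffding (1952). Let $\pi$ and $\pi'$ be independent uniform permutations, independent of $B$. Let $E_u$ and $E'_u$ be the sets of times that they move into $[0,u]$. Given the permutations, $(\pi B)^0$ and $(\pi'B)^0$ are jointly Gaussian, and each has the law of $B^0$. Their cross-covariance at times $u,u'$ is
\[
\big(|E_u\cap E'_{u'}|-uu'\big)\,\mathrm{Cov}(B(1)).
\]
By the law of large numbers for sampling without replacement, this tends to zero in probability as $m\to\infty$. The pair therefore converges weakly to two independent bridges, and $\EE\bar G_m^2\to(\EE G(B^0))^2$. Since $\EE\bar G_m=\EE G(B^0)$, we have $\bar G_m\to\EE G(B^0)$ in $L^2$. This proves \eqref{indep}.
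\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor4}]
Evaluate all coefficients at the true parameter. Let $f=d^{-1/2}1_d^\TT a^{-1}$ if $j=1$, and let $f=\mathcal I^{-1/2}(\partial_\beta b)^\TT A^{-1}$ if $j=2$, where $\mathcal I$ is the information matrix. Put $H_t=\int_0^tf(X_s)(\dd X_s-b(X_s)\dd s)$. By the ergodic theorem and the martingale central limit theorem, $Z_T$ converges to a standard Brownian motion.

The proofs of Theorems 2 and 3 of Tonaki et al.\ (2020) show that, up to $o_p(1)$, $T_{j,n}^\beta$ is the maximal norm of the cusum process of
\[
T^{-1/2}f(X_{(i-1)h_n})\big(X_{ih_n}-X_{(i-1)h_n}-h_nb(X_{(i-1)h_n})\big),\qquad1\le i\le n.
\]
Apart from the factor $T^{-1/2}$, each term differs from the corresponding increment of $H$ by two errors. One is a martingale difference with variance $O(h_n^2)$, and the other has $L^1$-norm $O(h_n^{3/2})$. Their total contribution is $O_p(h_n^{1/2}+(nh_n^2)^{1/2})=o_p(1)$. Hence $T_{j,n}^\beta=\sup_u\|Z_T^0(u)\|+o_p(1)$, and Theorem \ref{th3} applies. Since $1-F(T_{j,n}^\beta)$ is asymptotically uniform under the null law, the two decisions agree with probability tending to one. Contiguity gives the rest.
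\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th5}]
\textit{Construction of $D_T$.}
Let $0=\zeta_0<\zeta_1<\cdots$ be the points of a unit Poisson process independent of $X$, and put $e_k=X[\zeta_{k-1},\zeta_k]$. Let $\Theta_\tau$ move the Poisson points together with the path. This preserves their law, so Lemma \ref{lem4}(ii) holds for the marked path.

For $k\ge2$ and $l\ge k+2$, replace $w$ in \eqref{move} and in $N$ by the indicator of
\[
\zeta_{k-1}<s_1<s_2<\zeta_k,\qquad\zeta_{l-1}<t_1<t_2<\zeta_l.
\]
This indicator is invariant under the involution, and its $\Lambda^{(2)}$-integral is finite. We obtain a reversible kernel on marked paths. Its moves change only the arcs $e_k$ and $e_l$. They preserve the endpoints of these arcs and all times $\zeta_i$ with $i\ge l$. The restriction of $\Lambda$ to the relevant rectangle is a function of the two arcs. So the move acts on $(e_k,e_l)$ through a kernel $\kk$ on pairs of arcs that does not depend on $k,l,a,b$.

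Let $\varphi_1,\varphi_2,\dots$ be the indicators of a countable algebra generating the Borel sets of pairs of arcs. Put $\psi_j=\varphi_j-\kk\varphi_j$. Let $m=\lfloor\sqrt T\rfloor$ and $M=\lfloor T-T^{3/4}\rfloor$. For $T$ so large that $M\ge m\ge2$, set
\[
\tilde D_T=\{\zeta_{M+m+1}\le T\}\cap\Big\{\max_{j\le m}\Big|\sum_{k=2}^{m+1}\psi_j(e_k,e_{k+M})\Big|>m^{3/4}\Big\},
\qquad D_T=\big\{P(\tilde D_T\,|\,X)>1/2\big\}.
\]
For smaller $T$, let $D_T$ be empty. The set $D_T$ depends only on $X[0,T]$.

\textit{Proof of (i).}
Let $E\in\Inv_T$ and $E'=E\cap\{\zeta_{M+m+1}\le T\}$. By \eqref{inv}, $E'$ is invariant under the moves of each pair $(e_k,e_{k+M})$, and these moves leave the other pairs unchanged. For any bounded $Y$ that is invariant under the moves of one pair, reversibility gives $\EE_b[Y\psi_j(e_k,e_{k+M})]=0$.

Conditionally on $E'$, the variables $\psi_j(e_k,e_{k+M})$, $2\le k\le m+1$, are thus martingale differences bounded by $1$. Azuma's inequality yields $P_b(\tilde D_T\cap E)\le2me^{-\sqrt m/2}P_b(E)$. Hence
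\begin{align}\label{rare}
P_b(D_T\,|\,\Inv_T)\le\eta_T:=4me^{-\sqrt m/2}\longrightarrow0.
\end{align}
Outside $D_T$, the two $p$-values differ by at most $\eta_T$. So $\EE_b|p(\St_T^*)-p(\St_T)|\le2\eta_T$.

\textit{Proof of (ii).}
By \eqref{rare}, $p(\St_T^*)\le\eta_T$ almost surely on $D_T$. This also holds under the alternative, which is equivalent to $P_0$. It remains to prove that the probability of $\tilde D_T$ tends to one.

Let $\Pi_i$ be the law of an arc of the stationary diffusion with drift $b_i$, with an independent standard exponential duration. Put $\Pi=\Pi_1\otimes\Pi_2$. We claim that
\begin{align}\label{sep}
\int\psi_j\,\dd\Pi\ne0\qquad\text{for some }j.
\end{align}
Suppose not. Then $\Pi$ is invariant for $\kk$. The law $\nu$ of $(e_2,e_4)$ under $P_{b_2}$ is reversible for $\kk$. The density $\Psi=\dd\Pi/\dd\nu$ equals $\exp(\bar R(e_2))$ times a positive function of the endpoints of the two arcs.

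Invariance and reversibility give $\kk\Psi=\Psi$. By Jensen's inequality, $\kk\sqrt\Psi\le\sqrt\Psi$. The two sides have the same $\nu$-integral, so they are equal. As in \eqref{inv}, it follows that $\Psi$, and hence $\bar R(e_2)$, is unchanged by almost every move. For each $\tau$, there is a positive probability that the Poisson points put $s_1,s_2$ in the second arc and $t_1,t_2$ in the fourth. We conclude that
\begin{align}\label{equal}
R_{s_2}-R_{s_1}=R_{t_2}-R_{t_1}
\end{align}
holds $Q_{b_2}$-almost everywhere, and therefore $Q_{b_1}$-almost everywhere.

Under $P_{b_1}$, the ergodic theorem and the law of large numbers for martingales give
\[
\sup_{0\le u\le1}|T^{-1}R_{uT}-c_1u|\to0,\qquad c_1=\frac12\int(b_1-b_2)^\TT A^{-1}(b_1-b_2)\,\dd\mu_{b_1}\in(0,\infty),
\]
in probability. With probability tending to one, \eqref{equal} therefore fails at every $\tau\in\Sx_T$ with $(t_2-t_1)-(s_2-s_1)>T/4$. By Lemma \ref{lem3}(ii), with probability tending to one $\Lambda^{(2)}$ charges this set. This contradiction proves \eqref{sep}.

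Finally, with probability tending to one,
\[
\zeta_{m+1}<t^*T,\qquad\zeta_{M+1}>(1+t^*)T/2,\qquad\zeta_{M+m+1}\le T.
\]
Under the alternative, the law of $X_{t^*T}$ tends to $\mu_{b_1}$ in total variation. Let $\tilde e_k$ be the Poisson arcs of the $b_1$-diffusion from $x_0$, and let $\tilde e_k'$ be those of an independent stationary $b_2$-diffusion. By Lemma \ref{lem1}(iii) and the Markov property, the joint law of the $m$ pairs $(e_k,e_{k+M})$ is within $o(1)$ in total variation of that of the pairs $(\tilde e_k,\tilde e_k')$.

The same lemma shows that the mean of $\psi_j(\tilde e_k,\tilde e_k')$ tends to $\int\psi_j\dd\Pi$ as $k\to\infty$. It also shows that the covariance of the terms $k$ and $l$ tends to zero as $k,l-k\to\infty$. Hence
\[
m^{-1}\sum_{k=2}^{m+1}\psi_j(e_k,e_{k+M})\longrightarrow\int\psi_j\,\dd\Pi
\]
in probability. By \eqref{sep}, the probability of $\tilde D_T$ tends to one.
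\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor6}]
Let $d\le3$, and put $\phi_n=\EE_0[\phi\,|\,X_{iT/n},\ 0\le i\le n]$. Bounded continuous functionals are dense in $L^1(P_0)$, and each is the limit of its values at the polygonal interpolations of $X$. Hence $\phi_n\to\phi$ in $L^1(P_0)$. The expectations then converge under every law equivalent to $P_0$.

Let $d\ge4$. Every subsequence of $\{\phi_n\}$ has a further subsequence that converges weak-$*$ in $L^\infty(P_0)$ to a test $\phi$. This test satisfies $\EE_b\phi=\epsilon$ for all $b\in\mathcal B$. By Theorem \ref{th2}(ii), $\phi=\epsilon$ almost surely. So the powers converge to $\epsilon$.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D. J. (1998). Brownian excursion conditioned on its local time. Electronic Communications in Probability, {\bf 3}, 79--90.

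Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. Annali della Scuola Normale Superiore di Pisa, {\bf 22}, 607--694.

Besag, J., Clifford, P. (1989). Generalized Monte Carlo significance tests. Biometrika, {\bf 76}, 633--642.

Besag, J., Mondal, D. (2013). Exact goodness-of-fit tests for Markov chains. Biometrics, {\bf 69}, 488--496.

Bhattacharya, R. N. (1982). On the functional central limit theorem and the law of the iterated logarithm for Markov processes. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, {\bf 60}, 185--201.

Denny, J. L., Wright, A. L. (1978). On tests for Markov dependence. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, {\bf 43}, 331--338.

Diaconis, P., Freedman, D. (1980). De Finetti's theorem for Markov chains. The Annals of Probability, {\bf 8}, 115--130.

Dvoretzky, A., Erd\H{o}s, P., Kakutani, S. (1950). Double points of paths of Brownian motion in $n$-space. Acta Scientiarum Mathematicarum (Szeged), {\bf 12}, 75--81.

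Gilbarg, D., Trudinger, N. S. (2001). Elliptic partial differential equations of second order. Springer, Berlin.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. The Annals of Mathematical Statistics, {\bf 23}, 169--192.

Hore, R., Ramdas, A. (2026). Distribution-free inference on the number of changepoints. arXiv:2609.08234.

Kandel, D., Matias, Y., Unger, R., Winkler, P. (1996). Shuffling biological sequences. Discrete Applied Mathematics, {\bf 71}, 171--185.

Kulik, A., Scheutzow, M. (2015). A coupling approach to Doob's theorem. Rendiconti Lincei, Matematica e Applicazioni, {\bf 26}, 83--92.

Lee, S., Nishiyama, Y., Yoshida, N. (2006). Test for parameter change in diffusion processes by cusum statistics based on one-step estimators. Annals of the Institute of Statistical Mathematics, {\bf 58}, 211--222.

Le Gall, J.-F. (1987). Le comportement du mouvement brownien entre les deux instants o\`u il passe par un point double. Journal of Functional Analysis, {\bf 71}, 246--262.

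Mattila, P. (1995). Geometry of sets and measures in Euclidean spaces. Cambridge University Press.

Menozzi, S., Pesce, A., Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. Journal of Differential Equations, {\bf 272}, 330--369.

Negri, I., Nishiyama, Y. (2012). Asymptotically distribution free test for parameter change in a diffusion process model. Annals of the Institute of Statistical Mathematics, {\bf 64}, 911--918.

Negri, I., Nishiyama, Y. (2017). Z-process method for change point problems with applications to discretely observed diffusion processes. Statistical Methods and Applications, {\bf 26}, 231--250.

Rosen, J. (1987). Joint continuity of the intersection local times of Markov processes. The Annals of Probability, {\bf 15}, 659--675.

Russo, F., Vallois, P. (1993). Forward, backward and symmetric stochastic integration. Probability Theory and Related Fields, {\bf 97}, 403--421.

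Saha, A., Ramdas, A. (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.

Tonaki, Y., Kaino, Y., Uchida, M. (2020). Adaptive tests for parameter changes in ergodic diffusion processes from discrete observations. arXiv:2004.13998.

Tonaki, Y., Uchida, M. (2021). Change point inference in ergodic diffusion processes based on high frequency data. arXiv:2104.11438.

Tsukuda, K. (2017). A change detection procedure for an ergodic diffusion process. Annals of the Institute of Statistical Mathematics, {\bf 69}, 833--864.

Warren, J., Yor, M. (1998). The Brownian burglar: conditioning Brownian motion by its local time process. S\'eminaire de Probabilit\'es XXXII, 328--342. Springer, Berlin.

Werner, W. (2016). On the spatial Markov property of soups of unoriented and oriented loops. S\'eminaire de Probabilit\'es XLVIII, 481--503. Springer, Cham.

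\endgroup
\end{document}
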